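\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Open shop scheduling games with machines of unequal speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atay, Calleja and Soteras proved that open shop scheduling games with unit processing times and weights are balanced. We keep all jobs' processing requirements identical and ask how close in speed $m$ machines can be, without all being equal, if balancedness is to survive. We allow arbitrary weights and feasible initial schedules, and coalition members may exchange positions provided that no outsider finishes later. The least possible ratio of the longest to the shortest processing time is then $(m+1)/(m-1)$ for odd $m$. We also find it for all even $m$ except $6$ and $12$, for which we give bounds. Finally, the unit case is isolated even with equal weights and the most restrictive rearrangements: any processing times with ratio in $(1,1+m^{-12}]$ give rise to a game with an empty core.
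\end{abstract}

\section{Introduction}

In an open shop \citep{gs76} each of $n$ jobs must visit each of $m$ machines, in any order. If the jobs belong to different players and an initial schedule is given, the players can lower their waiting costs by rescheduling. One would like to divide the savings so that no coalition does better on its own, that is, to find an allocation in the core.

This approach to scheduling goes back to \citet{c89}. Wider classes of rearrangements on one machine are studied by \citet{c93} and \citet{s06}, and flow shops with a dominant machine by \citet{n92}. Open shop games are due to \citet{acs19}. They prove that the core is non-empty when all processing times and all weights are equal, even if coalition members may exchange positions across outsiders. The journal version \citep{acs21} adds a counterexample for general open shop problems.

A counterexample does not tell us whether the theorem persists near the unit case, or where it next holds. We study both questions when processing times depend on the machine only, a model whose optimization side is treated by \citet{d92}. Call a vector of $m$ processing times \emph{universally balanced} if the game with position exchanges is balanced for every number of players, all weights and every feasible initial schedule. Let $\rho_m$ be the infimum of the ratio of the longest to the shortest time over the non-constant vectors with this property. Our main result, Theorem~\ref{th:main}, is that $\rho_2=2$ and, for $m\geq3$ other than $6$ and $12$,
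\[
\begin{array}{c|cccc}
m \bmod 6 & 1,\,3,\,5 & 2 & 4 & 0\\ \hline
\rule{0pt}{4ex}\rho_m & \dfrac{m+1}{m-1} & \dfrac{m+1}{m-2} & \dfrac{m+2}{m-1} & \dfrac{m+2}{m-2}
\end{array}
\]
For instance, $(3,3,2,2,2)$ is universally balanced, and no non-constant vector for five machines with a smaller ratio is. In the two remaining cases we only obtain $3/2\leq\rho_6\leq2$ and $4/3\leq\rho_{12}\leq7/5$.

The games behind the lower bound use two different weights, exchanges across outsiders and a delayed initial schedule. We therefore give a second construction, with equal weights, which works for every notion of admissibility in the balancedness theorems of \citet{acs19}. It covers all vectors with ratio in $(1,1+m^{-12}]$. We do not claim that this range is best possible.

Sections~\ref{sec:problems} and~\ref{sec:games} describe the problems and the games. Section~\ref{sec:core} provides core allocations for the extremal vectors. Section~\ref{sec:empty} proves the matching lower bound, and Section~\ref{sec:equal} deals with equal weights.

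\section{Open shop problems with machine-dependent times}\label{sec:problems}

Let $N=\{1,\dots,n\}$ be the set of jobs, or players, and $M=\{1,\dots,m\}$, $m\geq2$, the set of machines. Every job needs one uninterrupted operation of length $p^j>0$ on machine $j$. We call $p=(p^1,\dots,p^m)$ the \emph{profile} and assume $p^1\geq\dots\geq p^m$. Its \emph{ratio} is $p^1/p^m$, and $P=\sum_jp^j$ is the length of a job. The unit of time can be chosen freely. We write $a^+=\max\{a,0\}$.

A \emph{schedule} $s$ assigns starting times $t_i^j(s)\geq0$ to the operations so that no two operations of one job, or of one machine, overlap. Job $i$ finishes at $C_i(s)=\max_j(t_i^j(s)+p^j)$. If $\sigma^j(i)$ is the position of $i$ on machine $j$, then
\begin{equation}\label{eq:pos}
t_i^j(s)\geq(\sigma^j(i)-1)p^j .
\end{equation}
Player $i$ has a weight $\alpha_i>0$, and the cost of $T\subseteq N$ is $c_T(s)=\sum_{i\in T}\alpha_iC_i(s)$.

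A set of $a$ machines with a common time $q$ can process up to $a$ jobs in an interval of length $aq$, by passing them round cyclically. We call this a \emph{rotation}. For $p=(1,\dots,1)$ consecutive rotations minimize the total completion time \citep{aa84}, so the minimum is
\[
U(n)=\sum_{i=1}^n m\lceil i/m\rceil .
\]

A profile is \emph{grouped} if $M$ can be split into at most three groups, of at most two different sizes, so that in a suitable unit of time each machine in a group of size $a$ has time $1/a$. A rotation on any group then lasts one unit, which we call a \emph{period}.

\begin{example}
The profile $(3,3,2,2,2)$ is grouped, with periods of length $6$. In the following schedule for eight jobs, each cell is a rotation.
\begin{center}
\begin{tabular}{c|c|c|c|c|}\cline{2-5}
machines $1,2$ & $1,2$ & $3,4$ & $5,6$ & $7,8$\\ \cline{2-5}
machines $3,4,5$ & $3,4,5$ & $1,2,6$ & $7,8$ & \\ \cline{2-5}
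\end{tabular}
\end{center}
\end{example}

\section{Open shop games with machine-dependent times}\label{sec:games}

Fix an initial schedule $s_0$. As in \citet{acs19}, any feasible schedule is allowed. They consider the following conditions on a rearrangement by a coalition $T$. Each is imposed on every $i\notin T$, in comparison with $s_0$.
\begin{itemize}
\item[(A1)] On each machine, $i$ has the same set of predecessors.
\item[(A1$'$)] On each machine, $i$ has the same position.
\item[(A2)] Each operation of $i$ starts at the same time.
\item[(A3)] No operation of $i$ starts later.
\item[(A4)] Job $i$ does not finish later.
\end{itemize}
For $k=2,3,4$, the worth $v^k(T)$ is the maximum of $c_T(s_0)-c_T(s)$ over the schedules $s$ satisfying (A1) and (A$k$). Using (A1$'$) instead of (A1) gives $v^{k'}(T)$. These six games agree on $N$, and all lie between $v^2$ and $v^{4'}$.

The \emph{core} of $v$ consists of the $x\in\mathbb R^N$ with $x(N)=v(N)$ and $x(T)\geq v(T)$ for all $T$, where $x(T)=\sum_{i\in T}x_i$. A game is \emph{balanced} if its core is non-empty. A profile is \emph{universally balanced} if $v^{4'}$ is balanced for all $N$, $\alpha$ and $s_0$.

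Suppose that a game is balanced, that $\mathcal T$ is a partition of $N$, and that $s_T$ is admissible for each $T\in\mathcal T$. Adding the core inequalities gives
\begin{equation}\label{eq:partition}
\min_s c_N(s)\leq\sum_{T\in\mathcal T}c_T(s_T).
\end{equation}
The next example shows how this can fail. A faster machine leaves a gap, and two coalitions both want to use it.

\begin{example}\label{ex:five}
Let $p=(5,4)$, $n=5$ and $\alpha_i=1$ for all $i$. In all three schedules below, machine 1 processes job $i$ during $[5i-5,5i]$. The starting times on machine 2 are:
\begin{center}
\begin{tabular}{l|ccccc}
job & 1&2&3&4&5\\ \hline
$s_0$ & 8&12&0&4&25\\
$s_{\{1,2,3,4\}}$ & 5&0&15&10&25\\
$s_{\{5\}}$ & 8&12&0&4&16
\end{tabular}
\end{center}
Both rearrangements satisfy (A1) and (A2), and the right side of \eqref{eq:partition} is $58+25=83$. We check that no schedule costs so little, so all six cores are empty.

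Suppose one does. Number the jobs in their order on machine 1. The numbers $e_i=C_i-5i\geq0$ sum to at most 8. Call a job late if it visits machine 2 last, in which case $e_i\geq4$. Job 1 is late, since otherwise all $e_i\geq4$.

If two jobs are late, they have $e_i=4$ and the others have $e_i=0$. Job 1 then occupies machine 2 during $[5,9]$. Only one operation fits before it, so job 2 or 3 is late. Machine 2 stops no earlier than 21, so job 4 or 5 is late too, which is impossible.

So only job 1 is late. If at most one job precedes it on machine 2, three jobs reach machine 1 no earlier than 13, and $e_3+e_4+e_5\geq9$. Otherwise exactly two precede it, as $C_1\leq13$, and $e_1\geq7$. The other two reach machine 1 no earlier than 16, so $e_4+e_5\geq2$. Either way the sum exceeds 8.
\end{example}

\section{Non-emptiness of the core}\label{sec:core}

We first determine which deadlines can be met by rotations. \citet{llr81} study deadlines in the related preemptive two-machine open shop. Given positive integers $d_i$, $i\in N$, let $G(t)=|\{i:d_i\leq t\}|$ and
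\[
F_h(t)=\sum_{\tau=t}^{t+h-1}G(\tau)=\sum_{i\in N}\bigl(h-(d_i-t)^+\bigr)^+ .
\]

\begin{lemma}\label{le:table}
Let $h_A,h_B,\kappa_A,\kappa_B$ be positive integers with $h_A+h_B\leq3$. Suppose that for all integers $t\geq0$,
\[
F_{h_A}(t)\leq\kappa_At,\qquad F_{h_B}(t)\leq\kappa_Bt,\qquad F_{h_A+h_B}(t)\leq(\kappa_A+\kappa_B)t .
\]
Then there is an array whose row $i$ has $h_A$ letters $A$ and $h_B$ letters $B$, in distinct columns among $1,\dots,d_i$, and whose columns each have at most $\kappa_A$ letters $A$ and $\kappa_B$ letters $B$.
\end{lemma}

\begin{proof}
Consider the arrays with correct rows and at most $\gamma=\kappa_A+\kappa_B$ letters per column. By the max-flow min-cut theorem, used as in \citet{h74}, one exists if every finite set $V$ of columns satisfies
\[
\sum_i\bigl(h_A+h_B-|\{1,\dots,d_i\}\setminus V|\bigr)^+\leq\gamma|V| .
\]
This holds, since the left side is at most $F_{h_A+h_B}(|V|)$. Among these arrays choose one minimizing
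\[
\Phi=\sum_t2^{-t}\bigl((A_t-\kappa_A)^++(B_t-\kappa_B)^+\bigr),
\]
where $A_t$ and $B_t$ count the letters in column $t$. Suppose $\Phi>0$. Let $t_0$ be the first column with an excess, $X$ the letter in excess, and $Y$ the other letter. Call column $t$ \emph{crowded} if $X_t>\kappa_X$. A crowded column has $Y_t<\kappa_Y$.

Let $z$ be the first column with $X_z<\kappa_X$. If $z<t_0$, some row has $X$ in $t_0$ but not in $z$, and swapping these two cells lowers $\Phi$. So $z>t_0$. Let $t$ be the last crowded column before $z$. Then $t+1$ is not crowded, and the first $t$ columns hold more than $\kappa_Xt\geq F_{h_X}(t)$ letters $X$. Hence some row $i$ has $X$ in a column $\tau\leq t$ and no $X$ in a column $\theta$ with $t<\theta\leq d_i$. Take $\theta$ minimal. We may assume that
\begin{equation}\label{eq:theta}
\theta\text{ is not crowded, or cell }(i,\theta)\text{ holds }Y.
\end{equation}
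Indeed, otherwise $\theta=t+2$, $z=t+1$, cell $(i,t+1)$ holds $X$ and $(i,t+2)$ is empty. Some row $i'$ has $X$ in $t+2$ but not in $t+1$. If it has $Y$ in $t+1$, swapping its two cells lowers $\Phi$. If not, we swap these two cells in both rows $i$ and $i'$. This keeps all counts, and we can take $\theta=t+1$.

We now transfer one $X$ from a crowded column before $\theta$ to $\theta$, and at most one $Y$ in return. No other count will increase and no column will end with more than $\gamma$ letters. This lowers $\Phi$, a contradiction.

\medskip\noindent\textit{Case 1: $\tau$ is crowded.} If some row has $X$ in $\tau$ and $Y$ in $\theta$, swap them. Otherwise $(i,\theta)$ is empty, and we move the $X$ of $(i,\tau)$ there. If $\theta$ now has $\gamma+1$ letters, then $Y_\theta\geq\kappa_Y>Y_\tau$ by \eqref{eq:theta}. So some row has $Y$ in $\theta$ and an empty cell in $\tau$, and we move that $Y$ to $\tau$.

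\medskip\noindent\textit{Case 2: $\tau$ is not crowded.} Then $\tau<t$ and $X_\tau=\kappa_X$. By Case 1 we may assume that $(i,t)$ does not hold $X$, and that no row has $X$ in $t$ and $Y$ in $\theta$. Some row $k$ has $X$ in $t$ but not in $\tau$. If $(k,\tau)$ holds $Y$, swap these two cells, which makes $\tau$ crowded, and then make the move of Case 1.

If $(k,\tau)$ is empty, move the $X$ of $(k,t)$ to $\tau$ and the $X$ of $(i,\tau)$ to $\theta$. If $(i,\theta)$ was empty and $\theta$ overflows, move a $Y$ from $\theta$ to $t$ as in Case 1. If $(i,\theta)$ held $Y$, move this letter to $(i,t)$. That is possible unless $(i,t)$ holds $Y$ as well. Then $h_X=1$ and $\theta=t+1$. We may assume $d_k=t$, since otherwise Case 1 applies to row $k$ and columns $t,t+1$ from the outset. So row $k$ has $Y$ in a column $\tau'<t$, $\tau'\neq\tau$, where row $i$ is empty. Move this $Y$ to $(k,t)$, and put the displaced $Y$ of row $i$ in $(i,\tau')$.
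\end{proof}

The allocation below values each player's initial positions at dual prices, as \citet{o75} does with resources in linear production games. For constant profiles and equal weights, the theorem reduces to the balancedness result of \citet{acs19}.

\begin{theorem}\label{th:grouped}
Every grouped profile is universally balanced.
\end{theorem}

\begin{proof}
Measure time in periods and let $\alpha_1\geq\dots\geq\alpha_n$. If $p$ is non-constant, let $A$ and $B$ be the two classes of equally fast machines, and $\mathcal J=\{A,B,M\}$. If $p$ is constant, use one group and $\mathcal J=\{M\}$. For $J\in\mathcal J$, the integer $h_J=\sum_{j\in J}p^j\leq3$ counts the groups in $J$.

Put $H=n+3$, and let $\Xi$ be the set of $(\xi_0,\dots,\xi_{H-1})\in[0,1]^H$ with $\xi_t=0$ for $t<P$. Let $Z$ be the minimum of $\sum_i\alpha_i\sum_t(1-\xi_{it})$ over vectors $\xi_i\in\Xi$ subject to
\begin{equation}\label{eq:lp}
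\sum_{i\in N}\sum_{\tau=t}^{t+h_J-1}\xi_{i\tau}\leq|J|\,t\qquad(J\in\mathcal J,\ t=0,\dots,H-h_J).
\end{equation}

First we find a schedule of cost at most $Z$. When the variables are ordered by time, the ones in each constraint are consecutive. So the matrix is totally unimodular and there is an integer optimum. Set $G(t)=\sum_i\xi_{it}$ for $t<H$ and $G(t)=n$ for $t\geq H$. Then
\begin{equation}\label{eq:G}
\sum_{t\geq0}\ \sum_{i>G(t)}\alpha_i\leq Z,\qquad \sum_{\tau=t}^{t+h_J-1}G(\tau)\leq|J|\,t\quad(J\in\mathcal J,\ t\geq0).
\end{equation}
The constraints not covered by \eqref{eq:lp} hold because they have $t>n$ and $h_J\leq|J|$. Among the sequences in $\{0,\dots,n\}$ that satisfy \eqref{eq:G} and equal $n$ from $H$ on, choose one maximizing $\sum_{t<H}tG(t)$.

This $G$ is non-decreasing. Otherwise take the last $t$ with $G(t)>G(t+1)$. If the constraint $(J,t+1)$ were tight, comparing it with $(J,t+2)$ and $(J,t)$ would give
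\[
G(t+h_J+1)\leq G(t+1)+|J|<G(t)+|J|\leq G(t+h_J),
\]
a later descent. So moving one unit from $G(t)$ to $G(t+1)$ preserves all the constraints. It does not raise the cost in \eqref{eq:G}, because the weights are sorted. This contradicts the choice of $G$.

Now put $d_i=\min\{t:G(t)\geq i\}$, so that $\sum_i\alpha_id_i\leq Z$. If $p$ is constant, consecutive rotations meet these deadlines. Otherwise apply Lemma~\ref{le:table} with $\kappa_J=|J|$, reading columns as periods. If a class consists of two groups of size $a$, join the two periods in which a job visits it by an edge. This multigraph has degrees at most $2a$, so it has an orientation with all in- and out-degrees at most $a$. Send each job to the first group at the tail of its edge and to the second at the head. In each period, every group can now serve its jobs by a rotation. Hence $\min_sc_N(s)\leq Z$.

Next we construct the allocation. By duality there are multipliers $\lambda_{Jt}\geq0$ for \eqref{eq:lp} with $Z=\sum_i\psi_i-\sum_{J,t}\lambda_{Jt}|J|t$, where
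\[
\psi_i=\min_{\xi\in\Xi}\Bigl(\alpha_i\sum_t(1-\xi_t)+\sum_{J,t}\lambda_{Jt}\sum_{\tau=t}^{t+h_J-1}\xi_\tau\Bigr).
\]
Let $\varphi^j(k,t)$ be the length of $[(k-1)p^j,kp^j]\cap[0,t]$, let $\sigma_0$ give the positions in $s_0$, and define
\[
y_i=\psi_i-\sum_{J,t}\lambda_{Jt}\sum_{j\in J}\varphi^j(\sigma_0^j(i),t).
\]
Since $\sum_k\varphi^j(k,t)\leq t$, we have $y(N)\geq Z$.

Take any schedule $s$, with positions $\sigma$, and any job $i$. Let $\xi_\tau$ be the length of $[\tau,\tau+1]\cap[C_i(s),\infty)$. Then $\xi\in\Xi$ and $\sum_\tau(1-\xi_\tau)\leq C_i(s)$. Moreover
\[
\sum_{\tau=t}^{t+h_J-1}\xi_\tau=\bigl(h_J-(C_i(s)-t)^+\bigr)^+\leq\sum_{j\in J}\varphi^j(\sigma^j(i),t).
\]
Indeed, the processing that $i$ receives on $J$ by time $t$ is at least the middle term and, by \eqref{eq:pos}, at most the last. Thus
\[
y_i\leq\alpha_iC_i(s)+\sum_{J,t}\lambda_{Jt}\sum_{j\in J}\bigl(\varphi^j(\sigma^j(i),t)-\varphi^j(\sigma_0^j(i),t)\bigr).
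\]
If $s$ satisfies (A1$'$) for $T$, the differences cancel when summed over $i\in T$, so $y(T)\leq c_T(s)$. Taking $T=N$ shows that $y(N)=\min_sc_N(s)$. Therefore $x_i=\alpha_iC_i(s_0)-y_i$ is a core element of $v^{4'}$.
\end{proof}

For two machines we use a dominant machine instead.

\begin{proposition}\label{pr:two}
The profile $(1,q)$ is universally balanced if $q\leq1/2$.
\end{proposition}

\begin{proof}
The $k$th job on machine 1 finishes no earlier than $f(k)=\max\{1+q,k\}$. For any order, all these bounds are attained together: run machine 1 without idling, and let the first job visit machine 2 immediately after machine 1 and every other job immediately before.

Let $c^*(T)$ be the minimum of $\sum_{i\in T}\alpha_if(\pi(i))$ over the bijections $\pi:T\to\sigma_0^1(T)$. This is a permutation game, so some $y$ has $y(N)=c^*(N)$ and $y(T)\leq c^*(T)$ for all $T$ \citep{t84}. Again $x_i=\alpha_iC_i(s_0)-y_i$ is in the core.
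\end{proof}

\section{Emptiness of the core}\label{sec:empty}

In this section $p$ is non-constant and $p^1=1$. The $b$ machines with time 1 are \emph{slow}, and the other $m-b$ are \emph{fast}. A schedule is \emph{aligned} if all operations on slow machines start at integer times.

A \emph{plan} for $K$ jobs consists of starting times $\tau_i^j$ and permutations $\pi^j$ of $\{1,\dots,K\}$ such that the operations of each job do not overlap and
\[
\tau_i^j\geq(\pi^j(i)-1)p^j\qquad\text{for all }i,j .
\]
Different jobs may overlap on a machine, so a plan need not be a schedule. Balancedness nevertheless forces every plan to be matched by a schedule.

\begin{lemma}\label{le:plan}
Suppose that $v^{3'}$ is balanced for all $N$, $\alpha$ and $s_0$. If a plan for $K$ jobs has total completion time $L$, then some aligned schedule for $K$ jobs has total completion time at most $L$.
\end{lemma}

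\begin{proof}
Let $\eta<1$ be the longest fast time and $Q=bmK$. Fix an integer $r\geq3$ with $\eta(r-1)\geq1$ and $\eta(r+1)\leq r$. Let $n$ be a large multiple of $Q$. Constants in $O(\cdot)$ do not depend on $n$.

We begin with a schedule $s^*$. Divide the jobs into consecutive blocks $0,1,2,\dots$ of size $Q$. Block $a$ uses the slow machines during $[aQ,(a+1)Q]$ and the fast ones during $[\eta a'Q,\eta(a'+1)Q]$, where
\[
a'=r-1\ \text{ if }a=0,\qquad a'=a-1\ \text{ if }1\leq a<r,\qquad a'=a\ \text{ if }a\geq r.
\]
By the choice of $r$, the fast interval of block 0 follows its slow interval, and that of every other block precedes it.

Blocks $a\geq1$ pass the slow machines in consecutive rotations of $b$ jobs. Every other interval is cut into $Q$ equal slots. There machine $j$ serves the block in cyclic order, one job per slot, beginning with the block's job number $(j-1)K+1$. These offsets are distinct modulo $Q$, so $s^*$ is feasible. It has three properties:
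\begin{itemize}
\item Blocks $0,\dots,r-1$ hold the first $rQ$ positions on each machine.
\item The first $K$ positions of the $m$ machines belong to $mK$ different jobs, all in blocks 0 and 1.
\item Each job $i>Q$ finishes at $b\lceil i/b\rceil$, so $\sum_iC_i(s^*)=n(n+b)/2+O(1)$.
\end{itemize}

Identify the jobs of the plan with $K$ jobs of block 2, called \emph{heavy}. Give them weight $1+\sqrt n$, and all other jobs weight 1. Let $s_0$ be $s^*$ delayed by $\Delta=L+rQP$. For heavy $i$, let $T_i$ consist of $i$ and, for each machine $j$, the holder of position $\pi^j(i)$ on $j$. These coalitions are disjoint. The remaining players form a coalition for which $s^*$ is admissible.

Coalition $T_i$ can proceed as follows. On each machine $j$, job $i$ exchanges positions with the holder of $\pi^j(i)$. The operations in front of $i$ belong to different jobs, so they can run from time 0 without idling. Job $i$ can therefore follow the plan. From time $L$ on, the remaining operations of blocks $0,\dots,r-1$ run one at a time, machine after machine, in the order of their positions. They end by time $\Delta$. Later blocks run as in $s_0$. This schedule satisfies (A1$'$) and (A3), and all $m+1$ members of $T_i$ finish by $\Delta$. By \eqref{eq:partition}, an optimal schedule $\hat s$ satisfies
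\begin{equation}\label{eq:upper}
c_N(\hat s)\leq n(n+b)/2+\sqrt n\,L+O(1).
\end{equation}

Let $I_i^j$ be the total idle time in $\hat s$ of the slow machine $j$ before job $i$, and let $I$ be the sum of all these numbers. A slow operation ends at its position plus $I_i^j$. A job finishes at least $(b-1)/2$ after the average ending time of its slow operations. Hence $\sum_{i\in N}C_i(\hat s)\geq n(n+b)/2+I/b$, and \eqref{eq:upper} gives
\[
\sqrt n\sum_{i\text{ heavy}}C_i(\hat s)+I/b\leq\sqrt n\,L+O(1).
\]
So the heavy jobs have total completion time at most $L+O(n^{-1/2})$, and $I=O(\sqrt n)$. In particular their positions are bounded. Idle time before a heavy job is therefore counted $n-O(1)$ times in $I$, and $I_i^j=O(n^{-1/2})$ for heavy $i$. Along a subsequence of values of $n$, the starting times of the heavy jobs converge. The limit is the required aligned schedule.
\end{proof}

\begin{lemma}\label{le:cyclic}
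There is a plan for $K=\lfloor P\rfloor$ jobs in which every job finishes at $P$.
\end{lemma}

\begin{proof}
Let $S_j=p^1+\dots+p^{j-1}$, and label the jobs $0,\dots,K-1$. Define $j(i)$ by $S_{j(i)}\leq i<S_{j(i)+1}$. Since all times are at most 1, $j(i)$ is strictly increasing. Job $i$ starts at time 0 on machine $j(i)$ and visits the machines in cyclic order without waiting.

Fix $j$ and let $k$ be the last job with $j(k)\leq j$. Order the jobs on $j$ as $k,k-1,\dots,0,K-1,\dots,k+1$. A job $i\leq k$ reaches $j$ after at least $k-i$ operations, each of length at least $p^j$, as required. In particular $S_j\geq kp^j$. A job $i>k$ has $K-i+k$ predecessors on $j$, and arrives at time
\[
P-S_{j(i)}+S_j\geq K-i+kp^j\geq(K-i+k)p^j .\qedhere
\]
\end{proof}

We can now prove the main result. For $m\geq3$ put
\[
\nu(m)=\begin{cases}(m-1)/2&\text{if $m$ is odd,}\\ \lfloor m/3\rfloor&\text{if $m\equiv2$ or $4\pmod 6$,}\\ (m-2)/4&\text{if $m\equiv0\pmod 6$.}\end{cases}
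\]

\begin{theorem}\label{th:main}
Let $\rho_m$ be the infimum of the ratios of the non-constant universally balanced profiles for $m$ machines. Then $\rho_2=2$ and
\[
\rho_m=1+\frac1{\nu(m)}\qquad\text{for }m\geq3,\ m\notin\{6,12\},
\]
and these values are attained. Moreover $3/2\leq\rho_6\leq2$ and $4/3\leq\rho_{12}\leq7/5$. The same holds with $v^{3'}$ in place of $v^{4'}$.
\end{theorem}

\begin{proof}
Write $\nu=\nu(m)$. The upper bounds follow from Proposition~\ref{pr:two} and Theorem~\ref{th:grouped}. The group sizes are $(\nu,\nu+1)$ for odd $m$, and $(\nu,\nu+1,\nu+1)$, $(\nu,\nu,\nu+1)$, $(2\nu,2\nu+2)$ for $m\equiv2,4,0\pmod6$, respectively. For the lower bounds, let $p$ satisfy the hypothesis of Lemma~\ref{le:plan}.

Suppose first that $p=(1,q)$ with $1/2<q<1$. Give three jobs the positions $(1,2)$, $(2,1)$, $(3,3)$ and the starting times $(0,1)$, $(1,0)$, $(\max\{2,3q\},2q)$. This plan has total completion time $\max\{6+q,4+4q\}<5+3q$.

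Now take an aligned schedule, with the jobs numbered in their order on machine 1. If that machine works beyond time 3, the total is at least $7+q$. If job 2 or 3 visits machine 2 last, it is at least $6+2q$. Otherwise both leave machine 2 by time $2<1+2q$, so both precede job 1 there and $C_1\geq3q$. The total is always at least $5+3q$, contradicting Lemma~\ref{le:plan}.

Now let $m\geq3$, so that $\nu\geq1$ and $m\leq4\nu+2$. Suppose that $p^m>\nu/(\nu+1)$; in particular $p^m>1/2$. By Lemmas~\ref{le:plan} and~\ref{le:cyclic}, there is an aligned schedule in which $K=\lfloor P\rfloor$ jobs all finish at $P$. No job ever waits, and every slow machine is busy exactly during $[0,K]$. During $(K,P)$ all jobs are on fast machines, so
\begin{equation}\label{eq:frac}
K\leq m-b\quad\text{if $P$ is not an integer.}
\end{equation}
We have $K>b$. Otherwise $0<P-b<1$, so there is only one fast machine, and \eqref{eq:frac} gives $m=2$.

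A \emph{run} is a maximal interval that a job spends on fast machines. Its \emph{deficit} is its number of operations minus its length. The deficits of the runs of one job sum to $D=m-P>0$. Every endpoint of a run is an integer or $P$. A run of integer length $\ell$ has an integer deficit $e\geq1$, and $\ell>(\ell+e)\nu/(\nu+1)$, that is,
\begin{equation}\label{eq:run}
\ell>e\nu .
\end{equation}
The job on machine 1 during $[b,b+1]$ has had at most $b-1$ slow operations before. So it has a run of integer length at most $b$, and
\begin{equation}\label{eq:b}
b>\nu,\qquad p^m\leq b/(b+1).
\end{equation}

\noindent\textit{Case 1: $P=K$.} All runs have integer length, so $K-b>D\nu$ by \eqref{eq:run}. With \eqref{eq:b},
\[
m=b+(K-b)+D>(D+1)\nu+D .
\]
For odd $m=2\nu+1$ this is impossible, since $D$ is a positive integer. For even $m$ it excludes $D\geq3$. It also excludes $D=2$ unless $6$ divides $m$, because otherwise $m\leq3\nu+2$.

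At every non-integer time in $[0,K]$ exactly $K-b$ jobs are in a run. So at each interior integer as many runs begin as end, and the runs can be arranged into $K-b$ tilings of $[0,K]$.

If $D=1$, every run has length $K-b$, which is thus a proper divisor of the odd number $K=m-1$. Hence $K-b\leq\lfloor m/3\rfloor$. If $6$ divides $m$, then even $K-b\leq(m-1)/5\leq(m-2)/4$. In both cases $K-b\leq\nu$, contradicting \eqref{eq:run}.

If $D=2$ and $6$ divides $m$, then $K=4\nu$ and $K-b<3\nu$. A job has either one run, with deficit 2, or two runs, each with deficit 1 and longer than $\nu$. So a run with deficit $e$ has length strictly between $e\nu$ and $2e\nu$. Each tiling therefore has total deficit exactly 3. Summing all deficits gives $2K=3(K-b)$. But 3 does not divide $K=m-2$.

\medskip\noindent\textit{Case 2: $P>K$.} By \eqref{eq:frac}, $D>b-1$. Also $D=\sum_j(1-p^j)<(m-b)/(\nu+1)$. Hence
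\begin{equation}\label{eq:small}
m>b+(b-1)(\nu+1).
\end{equation}
As $m\leq4\nu+2$, this forces $b\leq4$, so $\nu<4$ by \eqref{eq:b}. The possibilities are:
\begin{center}
\begin{tabular}{l|cccc}
$\nu$ & $1$ & $2$ & $5/2$ & $3$\\ \hline
$m$ & $3,4,6$ & $5,8$ & $12$ & $7,10$\\
least right side of \eqref{eq:small} with $b>\nu$ & $4$ & $9$ & $10$ & $16$
\end{tabular}
\end{center}
Only $m=6$ and $m=12$ survive, and \eqref{eq:small} gives $b=2$ and $b=3$, respectively. Their lower bounds follow from \eqref{eq:b}.
\end{proof}

\section{Games with equal weights}\label{sec:equal}

In this last section all weights are 1, as in \citet{acs19}. We extend Example~\ref{ex:five} to every non-constant profile sufficiently near the unit one. Throughout, $p^1=1$ and $p^m=1-\delta$ with $0<\delta\leq m^{-12}$. Put
\[
D=m-P\geq\delta,\qquad k=m^6,\qquad n=k+m-1 .
\]
Direct summation gives $U(n)=n(n+m)/2+(m-1)/2<m^{12}-1$.

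\begin{lemma}\label{le:near}
Every schedule for $n$ jobs costs more than $U(n)-(k+m^5)D$.
\end{lemma}

\begin{proof}
Let $\hat s$ be optimal, so that $c_N(\hat s)\leq U(n)$. A \emph{chain} is a sequence of operations, each preceding the next in $\hat s$ on a machine or within a job. The \emph{slot} of an operation is the largest number of operations in a chain ending with it. The slots form a unit time schedule with the same orders. Let $\bar C_i$ be its completion times.

The total processing time of a chain ending in job $i$ is at most $C_i(\hat s)$. Hence $C_i(\hat s)\geq(1-\delta)\bar C_i$, and $\sum_i\bar C_i\leq U(n)/(1-\delta)<U(n)+1$. By integrality, $\sum_i\bar C_i=U(n)$.

The \emph{lag} of an operation is its slot minus its position. Let $\Lambda$ be the sum of all lags. Let $\omega_i$ be the number of slots in which job $i$ waits between its first and last operations. The slots of job $i$ sum to at most $m\bar C_i-E-\omega_i$, where $E=m(m-1)/2$. All slots together sum to $mn(n+1)/2+\Lambda$. Comparing the two gives
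\[
\Lambda+\sum_i\omega_i\leq m\bigl(U(n)-n(n+m)/2\bigr)=E .
\]
In particular $\bar C_i\leq n+E$, and no machine is idle in slots $1,\dots,n-E$.

All but at most $E$ jobs have $\omega_i=0$ and lag 0 on machine 1. For such a job, follow machine 1 up to job $i$ and then follow $i$ to its end. This chain has $\bar C_i$ operations and meets each other machine at most once. So $C_i(\hat s)\geq\bar C_i-D$.

We claim that every job has $C_i(\hat s)\geq\bar C_i-2m^3\delta$. This is clear if $\bar C_i\leq2m^3$, so let $\bar C_i>2m^3\geq(m+3)E+2m$. Say that a job is in progress from its first slot to its last. Jobs that wait are in progress in at most $(m+1)E$ slots altogether. So none of them is in progress in some slot $t$ with
\[
\bar C_i-(m+3)E-m\leq t\leq\bar C_i-2E-m .
\]
No machine is idle up to slot $t+m\leq n-E$. A longest chain ending in job $i$ has one operation in each slot up to $\bar C_i$. Let $j$ be its machine in slot $t+m$. We reroute the earlier part of this chain.

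If $j=1$, we use machine 1 throughout. Otherwise some job $i'$ visits machine 1 in a slot at most $t$ and machine $j$ in a slot at least $t$. Indeed, if the job on $j$ in slot $t$ does not qualify, then the two machines have served different sets of $t$ jobs, and we take a job served only by machine 1. Job $i'$ is in progress in slot $t$, so it never waits, and both slots lie in $(t-m,t+m)$. We follow machine 1 up to $i'$, then $i'$ up to machine $j$, and then $j$ up to slot $t+m$.

The new chain still has $\bar C_i$ operations. At most $\bar C_i-t+m\leq2m^3$ of them are off machine 1, which proves the claim. Altogether,
\[
c_N(\hat s)\geq U(n)-nD-2m^3E\delta\geq U(n)-\bigl(k+(m-1)(m^4+1)\bigr)D,
\]
and $(m-1)(m^4+1)<m^5$.
\end{proof}

\begin{theorem}
Let $m\geq2$ and let $p$ be any profile with ratio in $(1,1+m^{-12}]$. There is an initial schedule for $m^6+m-1$ players of equal weight for which $v^2$, and hence each of the six games, has an empty core.
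\end{theorem}

\begin{proof}
After scaling, $p$ is as above. Let $T=\{1,\dots,k\}$ and $R=N\setminus T$. In $s_0$, every machine $j$ processes $T$ from time 0 without idling, with job $i$ in position $i+2j$ modulo $k$. Since $k\delta<1$, an operation in position $h$ lies within $(h-2,h]$. The positions of one job differ by at least 2, so this is feasible. The jobs of $R$ are scheduled in any way after time $k$.

Coalition $T$ can use $k/m$ consecutive rotations with slots of length 1, starting each operation at the beginning of its slot. In each rotation one job ends on each machine. This schedule $s_T$ ends $T$ by time $k$, and
\[
c_T(s_T)=U(k)-m^5D .
\]

Coalition $R$ can instead use the gaps $[kp^j,k]$ of $s_0$. Label its jobs $2,\dots,m$. Job $j$ visits the machines in cyclic order from machine $j$, and starts its $h$th operation at $kp^j+h-1$. Its first operation starts when $T$ leaves machine $j$, and all later ones start after time $k$.

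Two of these jobs reach a given machine with different values of $h$. If the values differ by at least 2, the starting times differ by at least $2-k\delta>1$. If they differ by 1, then job $j$ follows job $j+1$ for some $j<m$, because no job is labelled 1. The starting times then differ by at least 1, since $p^j\geq p^{j+1}$. So this schedule $s_R$ is feasible, and
\[
c_R(s_R)\leq\sum_{j=2}^m(kp^j+m)=U(n)-U(k)-kD .
\]

Both rearrangements satisfy (A1) and (A2). Their costs sum to at most $U(n)-(k+m^5)D$, so by Lemma~\ref{le:near} they violate \eqref{eq:partition}.
\end{proof}

\end{document}
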